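# Performative Stability under Strong Feedback: Exact Threshold and Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retraining finds a stable model when deployment has a weak effect on the data. When the effect is strong, the retraining map has Lipschitz constant $\rho>1$, and the best accuracy that can be reached efficiently has been known only up to constant factors. We identify this accuracy exactly for deterministic learners in Euclidean space. It equals $\psi(\rho)$, Goebel's minimal displacement function of the infinite-dimensional Hilbert ball. Every residual above $\psi(\rho)$ is reached by averaging retrained models on a fixed schedule, with a number of deployments independent of the dimension $d$. Every residual below $\psi(\rho)$ requires $\exp(d^{\Omega(1)})$ deployments. The lower bound follows from a reduction that simulates any Lipschitz self-map of the Hilbert ball, against $N$ adaptive queries, in dimension polylogarithmic in $N$ and with no increase in the Lipschitz constant.

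## 1 INTRODUCTION

Performative prediction (Perdomo et al., 2020) studies models whose deployment changes the data. A model is *stable* if retraining on the data it induces returns the same model. One number $\rho$, which compares the strength of the feedback with the curvature of the loss, bounds the Lipschitz constant of the retraining map. For $\rho<1$, repeated retraining converges linearly.

For $\rho$ slightly above one, a residual of order $\rho-1$ can be reached efficiently (Diakonikolas, 2025), while a sufficiently small multiple of $\rho-1$ is intractable (Hirsch et al., 1989; Anagnostides et al., 2026). These results locate a phase transition up to constant factors. They leave open where the transition lies in the Euclidean norm. They also leave open whether there is only one transition: cutting-plane and Newton-type methods spend $\mathrm{poly}(d)$ queries, and might reach accuracies that no dimension-free iteration can. We answer both questions for deterministic learners.

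### 1.1 Definition of the Problem

Let $B_d$ be the Euclidean unit ball of $\mathbb R^d$. The environment holds an unknown $\rho$-Lipschitz map $T:B_d\to B_d$. In round $t$, the learner queries $x_t\in B_d$ and observes $y_t=T(x_t)$. Its goal is to output a point with small *residual* $\|x-T(x)\|$.

**Definition 1.** $Q(\rho,\epsilon,d)$ is the least number of queries with which a deterministic learner outputs a point of residual at most $\epsilon$ for every such $T$.

Brouwer's theorem and a search over a net give $Q(\rho,\epsilon,d)\le(1+2(1+\rho)/\epsilon)^d$. In infinite dimension, Brouwer's theorem fails, and the following function measures by how much.

**Definition 2** (Goebel, 1973). Let $B$ be the unit ball of $H=\ell_2$. The *minimal displacement function* is
$$\psi(\rho)=\sup_T\ \inf_{x\in B}\|x-T(x)\|,$$
where the supremum is over $\rho$-Lipschitz maps $T:B\to B$.

### 1.2 Examples

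In performative prediction, deploying $x$ in a closed convex set $\mathcal X$ produces a distribution $\mathcal D(x)$, and retraining returns
$$T(x)=\arg\min_{x'\in\mathcal X}\ \mathbb E_{z\sim\mathcal D(x)}\,\ell(x';z).$$
The standard assumptions are that $\ell$ is $\alpha$-strongly convex in $x'$, its gradient is $\beta$-Lipschitz in $z$, and $\mathcal D$ is $L$-Lipschitz in the Wasserstein-1 distance. Then $T$ is $\rho$-Lipschitz with $\rho=L\beta/\alpha$ (Perdomo et al., 2020; see Cheng et al., 2020, for general decision-dependent losses). Each query is one deployment.

Conversely, every $\rho$-Lipschitz self-map of $\mathcal X$ arises this way. Take $\ell(x';z)=\frac12\|x'-z\|^2$ and let $\mathcal D(x)$ be the point mass at $T(x)$.

### 1.3 Main Results

Our main result is that $Q(\rho,\epsilon,d)$ is bounded in $d$ for $\epsilon>\psi(\rho)$, and is at least $\exp(d^{\Omega(1)})$ for $\epsilon<\psi(\rho)$. Thus a polynomial budget of deployments has the same accuracy threshold as a dimension-free budget.

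No closed form for $\psi$ is known, so the lower bound cannot rely on the shape of a particular hard map. We instead give a reduction that turns *every* Lipschitz self-map of $B$ into an almost equally hard opponent in low dimension. We then extend the threshold to other stability criteria, and show that randomization gives no dimension-free guarantee below it.

## 2 RELATED WORK

The closest work is that of Anagnostides et al. (2026). They prove that performative stability is PPAD-hard, and needs exponentially many queries, at $\rho=1+O(\epsilon)$. Exponential query bounds for fixed points go back to Hirsch et al. (1989), and Attias et al. (2025) prove one on the Euclidean ball. These results use specific hard maps and apply below some constant accuracy. Our bound is a stretched exponential, but it holds all the way to the optimal accuracy.

On the algorithmic side, Diakonikolas (2025) approaches residual $(\rho-1)D$ on sets of diameter $D$, and Bravo et al. (2026) improve this to $(1-1/\rho)D$. The latter is optimal over general normed spaces, but not on the Euclidean ball. Farina and Perdomo (2026) avoid the hardness by allowing mixtures of models, whereas we ask for a single model.

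The classical resisting oracle (Nemirovski and Yudin, 1983) uses new dimensions for each query, so it cannot rule out $\mathrm{poly}(d)$ queries. Compressing it with a fixed random projection fails, because linear sketches can be attacked adaptively (Hardt and Woodruff, 2013). Terminal embeddings (Narayanan and Nelson, 2019) handle arbitrary queries, but against a point set known in advance. Online metric embeddings are studied by Newman and Rabinovich (2023). Our reduction needs maps in both directions, and its answers must be exactly Lipschitz.

Two known ideas enter the construction. One is that nonlinear operations varying slowly across scales are nearly linear (Kalton and Peck, 1979). The other is the stable selection of a point inside an interval, as in the interior point problem of differential privacy (Bun et al., 2015).

## 3 PRELIMINARIES

**Notation.** Throughout, $\|\cdot\|$ is a Hilbert norm, direct sums are orthogonal, and $P_K$ is the projection onto a closed convex set $K$.

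**Minimal Displacement.** Goebel (1973) proved $\psi(\rho)\le(1-1/\rho)\sqrt{\rho/(\rho+1)}<1$. The threshold is also positive for every $\rho>1$. Indeed, for some constant $k$ there is a $k$-Lipschitz retraction $r$ of $B$ onto its sphere (Benyamini and Sternfeld, 1983). The map $x\mapsto-r(P_B(\rho x/k))$ shows that $\psi(\rho)\ge1-k/\rho$. Mixing the map for $\rho=2k$ with the identity gives $\psi(\rho)\ge(\rho-1)/(4k)$ for $1<\rho\le2k$.

**Lipschitz Extension.** Kirszbraun's theorem (1934) states that a Lipschitz map from a subset of one Hilbert space into another extends to the whole space with the same constant. We also use a version with slack.

**Lemma 1.** *Let $(p_i)$ and $(q_i)$ be families in two Hilbert spaces, and let $\sigma_i\ge0$ satisfy $\|q_i-q_j\|^2\le\|p_i-p_j\|^2+\sigma_i+\sigma_j$ for all $i,j$. For every $p$ there is $q$ with $\|q-q_i\|^2\le\|p-p_i\|^2+\sigma_i$ for all $i$.*

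To see this, take orthonormal vectors $e_i$ in a further Hilbert space, and extend the 1-Lipschitz map $p_i\oplus\sqrt{\sigma_i}\,e_i\mapsto q_i$ to the point $p\oplus0$.

**Two Inequalities.** The weighted Hardy inequality (Copson, 1927) states that, for weights $\omega_i>0$ and numbers $a_i\ge0$,
$$\sum_n\omega_n\Big(\frac{\sum_{i\le n}\omega_ia_i}{\sum_{i\le n}\omega_i}\Big)^2\le4\sum_n\omega_na_n^2.\tag{1}$$
Next, let $\Pi$ have $d$ rows and independent $N(0,1/d)$ entries. Fix vectors $a,b,x$ of norm at most 2, and $\gamma\in(0,1)$. By Gaussian concentration, each of the events
$$|\langle\Pi a,\Pi b\rangle-\langle a,b\rangle|>\gamma,\qquad|\langle\Pi a,x\rangle|>\gamma\tag{2}$$
has probability at most $4e^{-c_0\gamma^2d}$, where $c_0>0$ is universal.

## 4 THRESHOLD AND HARDNESS

**Theorem 1.** *There is a universal $c>0$ such that the following hold for all $\rho>1$ and $\epsilon>0$.*

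1. *If $\epsilon>\psi(\rho)$, then $\sup_dQ(\rho,\epsilon,d)<\infty$.*
2. *If $\epsilon<\psi(\rho)$ and $\Delta=\psi(\rho)^2-\epsilon^2$, then for every $d$,*
$$Q(\rho,\epsilon,d)\ge2^{\lfloor c\Delta\,d^{\,c\Delta}\rfloor}-1.$$

For example, the origin always has residual at most 1, yet for $\rho>k$ no deterministic learner with polynomially many queries can guarantee a fixed residual below $1-k/\rho$. The proofs for this section are in Appendix A.

### 4.1 Averaging Above the Threshold

One algorithm gives the first part for all $\rho$ and $\epsilon$. Fix a sequence $I_1,I_2,\dots$ that contains every nonempty finite multiset of nonnegative integers and satisfies $\max I_t<t$. Any enumeration can be padded with copies of $\{0\}$ to achieve this. Starting from any feasible $y_0$, query
$$x_t=\frac1{|I_t|}\sum_{i\in I_t}y_i\tag{3}$$
and call the response $y_t$. The guarantee allows general domains and inexact retraining.

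**Theorem 2.** *For every $\epsilon>\psi(\rho)$ there is $n=n(\rho,\epsilon)$ with the following property. Let $\mathcal X$ be a closed convex subset of a unit ball in any Hilbert space, and let $T:\mathcal X\to\mathcal X$ be $\rho$-Lipschitz. If the responses to (3) satisfy $y_t\in\mathcal X$ and $\|y_t-T(x_t)\|\le1/n$, then $\|x_t-y_t\|\le\epsilon-1/n$ for some $t\le n$.*

The learner can recognize this round, and $x_t$ then has residual at most $\epsilon$. The proof is by compactness and gives no explicit bound on $n$.

### 4.2 Performative Perspective

Rescaling and the two observations of Section 1.2 give the following.

**Corollary 1.** *Consider performative prediction with $\rho=L\beta/\alpha>1$ on a closed convex set contained in a Euclidean ball of radius $R$. If $\epsilon>\psi(\rho)$, then $n(\rho,\epsilon)$ deployments find a model of residual at most $\epsilon R$. If $\epsilon<\psi(\rho)$, deterministic learners need $\exp(d^{\Omega(1)})$ deployments on the ball. This holds even for the squared loss, and even if each deployment reveals the entire induced distribution.*

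## 5 REDUCTION TO LOW DIMENSION

The second part of Theorem 1 comes from a simulation that makes no assumption on $T$ beyond its Lipschitz constant.

**Theorem 3.** *There is a universal $C\ge1$ with the following property. Let $\theta\in(0,1/25]$, let $h\ge1$ be an integer, and let $N=2^h-1$ and $d\ge(h/\theta)^{C/\theta}$. Let $T:B\to B$ be $\rho$-Lipschitz. An opponent can answer any $N$ adaptive queries $x_t\in B_d$ with points $y_t\in B_d$ such that*

1. *$\|y_s-y_t\|\le\rho\|x_s-x_t\|$ for all $s,t$;*
2. *for each $t$ there is $u_t\in B$ with $\|u_t\|\le\|x_t\|$, $\big|\|T(u_t)\|-\|y_t\|\big|\le11\theta$, and*
$$\|u_t-T(u_t)\|^2\le(\|x_t-y_t\|+5\theta)^2+12\theta.$$

Thus any nearly stable point found in dimension $d$ yields a nearly stable point of $T$.

The key idea is to draw a new random projection in every round, and to apply it only to short combinations of vectors that are already fixed. Each vector of $H$ must then be divided among the rounds. We do this with a binary search tree over time. At the node for round $\tau$, the part of the vector that correlates strongly with the directions known by round $\tau$ goes left. The part that correlates weakly goes right, and the intermediate part is stored at the node.

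Each split loses some squared norm. We average over correlation thresholds so that almost all of this loss can be charged to the stored part. The losses then stay small over the $h$ levels of the tree, although the thresholds span only a factor $h^{O(1/\theta)}$. The complete proof is in Appendix B.

## 6 EXTENSIONS

Stability can be measured in other ways. Call $r(x,y)=R(\|x\|,\|y\|,\|x-y\|)$ *admissible* if $R$ is continuous on $[0,1]^2\times[0,2]$ and nondecreasing in its first and third arguments. For the squared loss, this covers the excess risk $\frac12\|x-y\|^2$. It also covers the first-order gap used by Anagnostides et al. (2026), since
$$\max_{\|x'\|\le1}\langle x-y,x-x'\rangle=\|x-y\|+\tfrac12\big(\|x-y\|^2+\|x\|^2-\|y\|^2\big).$$
Define $\psi_r(\rho)$ as in Definition 2, with $r(x,T(x))$ in place of the residual.

**Theorem 4.** *Let $r$ be admissible, and consider finding $x\in B_d$ with $r(x,T(x))\le\epsilon$. If $\epsilon>\psi_r(\rho)$, a number of queries independent of $d$ suffices. If $\epsilon<\psi_r(\rho)$, deterministic learners need $\exp(d^{\Omega(1)})$ queries.*

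Theorem 3 also defeats randomized learners if the environment may define its map as it is queried. When the map is fixed in advance, we prove a weaker statement.

**Proposition 1.** *For every $\epsilon<\psi(\rho)$ and every $n$, there are a dimension $d$ and a distribution over $\rho$-Lipschitz self-maps of $B_d$ on which every randomized learner with fewer than $n$ queries reaches residual $\epsilon$ with probability at most $1/100$.*

Hence $\psi(\rho)$ is also the exact threshold for dimension-free randomized learning. Both proofs are in Appendix C.

## 7 CONCLUSION

For deterministic learners in Euclidean space, the deployment complexity of performative stability jumps from constant to stretched exponential at the minimal displacement function. Determining the best efficiently attainable residual numerically is therefore the same problem as Goebel's. We do not know whether randomized learners need superpolynomially many queries everywhere below the threshold against a fixed map. The boundary case $\epsilon=\psi(\rho)$ and a fully exponential lower bound also remain open.

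## References

- Anagnostides, I., Chauhan, R., Panageas, I., Sandholm, T., and Yan, J. (2026). On the computational complexity of performative prediction. arXiv:2601.20180.
- Attias, I., Dagan, Y., Daskalakis, C., Yao, R., and Zampetakis, M. (2025). Fixed point computation: Beating brute force with smoothed analysis. Preprint.
- Benyamini, Y. and Sternfeld, Y. (1983). Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proc. AMS*.
- Bravo, M., Cominetti, R., and Lee, J. (2026). Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996.
- Bun, M., Nissim, K., Stemmer, U., and Vadhan, S. (2015). Differentially private release and learning of threshold functions. *FOCS*.
- Cheng, C.-A., Lee, J., Goldberg, K., and Boots, B. (2020). Online learning with continuous variations: Dynamic regret and reductions. *AISTATS*.
- Copson, E. T. (1927). Note on series of positive terms. *J. London Math. Soc.*
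- Diakonikolas, J. (2025). Pushing the complexity boundaries of fixed-point equations. arXiv:2506.17698.
- Farina, G. and Perdomo, J. C. (2026). The stability of online algorithms in performative prediction. arXiv:2602.24207.
- Goebel, K. (1973). On the minimal displacement of points under Lipschitzian mappings. *Pacific J. Math.*
- Hardt, M. and Woodruff, D. (2013). How robust are linear sketches to adaptive inputs? *STOC*.
- Hirsch, M., Papadimitriou, C., and Vavasis, S. (1989). Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*.
- Kalton, N. and Peck, N. (1979). Twisted sums of sequence spaces and the three space problem. *Trans. AMS*.
- Kirszbraun, M. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*
- Narayanan, S. and Nelson, J. (2019). Optimal terminal dimensionality reduction in Euclidean space. *STOC*.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
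- Newman, I. and Rabinovich, Y. (2023). Online embedding of metrics. arXiv:2303.15945.
- Perdomo, J., Zrnic, T., Mendler-Dünner, C., and Hardt, M. (2020). Performative prediction. *ICML*.
- Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

## A Complete Proofs of Section 4

### A.1 Proof of Theorem 2

Suppose the claim fails for every $n$. Translate the $n$th counterexample so that its ball is centered at the origin. For $1\le s,t\le n$, it satisfies
$$\|y_s-y_t\|\le\rho\|x_s-x_t\|+2/n,\qquad\|x_t-y_t\|>\epsilon-1/n.$$
By a diagonal argument, all inner products $\langle y_i,y_j\rangle$ converge along a subsequence of these examples. The limit is a positive semidefinite kernel with diagonal at most 1. It is therefore the Gram matrix of vectors $y_0,y_1,\ldots\in B$.

Define $x_t$ from these vectors by (3). The coefficients in (3) do not depend on $n$, so passing to the limit gives
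$$\|y_s-y_t\|\le\rho\|x_s-x_t\|,\qquad\|x_t-y_t\|\ge\epsilon\qquad(s,t\ge1).$$
The points $x_t$ are dense in $K=\overline{\mathrm{conv}}\{y_i:i\ge0\}$. Hence $x_t\mapsto y_t$ extends to a $\rho$-Lipschitz map $T_0:K\to K$ with residual at least $\epsilon$ everywhere. For $x\in B$, since $T_0(P_Kx)\in K$,
$$\|x-T_0(P_Kx)\|\ge\|P_Kx-T_0(P_Kx)\|\ge\epsilon.$$
The map $T_0\circ P_K$ shows that $\psi(\rho)\ge\epsilon$, a contradiction. ∎

### A.2 Proof of Theorem 1

The first part is a case of Theorem 2. For the second, set $\theta=\Delta/25$ and $h=\lfloor\theta d^{\theta/C}\rfloor$. With $c=1/(25C)$, it suffices to prove $Q\ge2^h-1$, and we may assume $h\ge1$.

Choose a $\rho$-Lipschitz $T:B\to B$ whose squared residual exceeds $\epsilon^2+23\theta$ everywhere. Run the opponent of Theorem 3 against a learner that makes fewer than $N=2^h-1$ queries, treating its output as one more query. If $\|x_t-y_t\|\le\epsilon$ for some $t$, then
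$$\|u_t-T(u_t)\|^2\le\epsilon^2+10\theta+25\theta^2+12\theta\le\epsilon^2+23\theta,$$
which is impossible.

By Kirszbraun's theorem followed by projection onto $B_d$, the pairs $(x_t,y_t)$ extend to a $\rho$-Lipschitz self-map of $B_d$. On this fixed map the learner produces the same transcript, and fails. ∎

## B Complete Proofs of Section 5

### B.1 Highlight

We build a feature space $\mathbb F$ with one block per round, an encoder $\mathsf E:H\to\mathbb F$, a decoder $\mathsf D:\mathbb F\to H$, and a truncation $\mathsf C:\mathbb F\to\mathbb F$. The opponent lifts each query into $\mathbb F$, applies $\mathsf C\circ\mathsf E\circ T\circ\mathsf D$, and maps the result back to $\mathbb R^d$.

We use the following parameters. Let $m$ be the least integer with $(1+\theta)^m\ge h+1$, and put
$$\kappa=(\theta/2)^{1/\theta},\qquad\delta_j=\frac{\kappa\,2^{-j}}{\sqrt h},\qquad\Lambda=\frac{3h}{\delta_{2m}},\qquad\gamma=\frac{\theta^2}{4\Lambda^2}.$$
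Since $4^m\le4(h+1)^{2/\theta}$, we have $1/\gamma\le(h/\theta)^{O(1/\theta)}$.

Define probability weights on $\{1,\dots,2m\}$ by
$$\mu_j=\mu_{2m+1-j}=\mu_1(1+\theta)^{j-1}\qquad(1\le j\le m),$$
and let $F_j=\sum_{i\le j}\mu_i$. Normalization gives $\mu_1=\theta/(2((1+\theta)^m-1))\le\theta/(2h)$. For $j\le m$ we have $\mu_j=\mu_1+\theta F_{j-1}$ and $F_j\le\frac12$. For $j>m$ we have $\mu_j=\mu_1+\theta(1-F_j)$ and $F_j\ge\frac12$. In both cases,
$$\mu_j\le\frac\theta{2h}+2\theta F_j(1-F_j).\tag{4}$$

### B.2 Splitting One Vector

Let $\mathcal A\subset H$ be a finite set of unit vectors. For $w$ in its span, let $\|w\|_{\mathcal A}$ be the least $\ell_1$ norm of coefficients representing $w$. Define
$$K_j=\{u\in H:|\langle u,a\rangle|\le\delta_j\text{ for all }a\in\mathcal A\}.$$
For $v\in H$, write
$$p_j=P_{K_j}v,\qquad w_j=v-p_j,\qquad\lambda_j=\langle w_j,p_j\rangle,\qquad J_j(v)=w_j-p_j.$$
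Optimality of the projection and symmetry of $K_j$ give
$$|\langle w_j,u\rangle|\le\lambda_j\qquad(u\in K_j).\tag{5}$$
Projections are firmly nonexpansive, so both $v\mapsto(w_j,p_j)$ and $J_j$ are 1-Lipschitz. The vector $w_j$ is a nonnegative combination of the outer normals of the active constraints, so
$$\delta_j\|w_j\|_{\mathcal A}\le\lambda_j.\tag{6}$$

Let $\mathcal O=\{o\in H^{2m}:\sum_j\mu_jo_j=0\}$, with norm $\|o\|^2=2\sum_j\mu_j\|o_j\|^2$. For $\zeta=(l,r,o)\in H\oplus H\oplus\mathcal O$, put $l_j=l+o_j$ and $r_j=r-o_j$. Then
$$\|\zeta\|^2=\sum_j\mu_j\big(\|l_j\|^2+\|r_j\|^2\big).\tag{7}$$
With $\bar w=\sum_j\mu_jw_j$, define the *split* and the *merge* by
$$S(v)=\big(\bar w,\ v-\bar w,\ (w_j-\bar w)_j\big),\qquad M(\zeta)=\sum_j\mu_j\,\frac{l_j+r_j+J_j(l_j-r_j)}2.$$
For $\zeta=S(v)$ we have $l_j=w_j$ and $r_j=p_j$. By (7), the squared norm lost in the split is
$$e(v):=\|v\|^2-\|S(v)\|^2=2\sum_j\mu_j\lambda_j.$$

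**Lemma 2.** *Write $S(v)=(l,r,o)$.*

1. *$S$ and $M$ are 1-Lipschitz and vanish at zero.*
2. *$e(v)\le4\theta\|o\|^2+2\theta\|v\|^2/h$.*
3. *$\sum_{j\le2m}\|w_j\|_{\mathcal A}\le\|v\|^2/\delta_{2m}$.*
4. *$\|M(\zeta)-v\|^2\le\|\zeta-S(v)\|^2+2e(v)$ for every $\zeta$.*
5. *If $v$ is a multiple of a member of $\mathcal A$, then $S(v)$ and $M(v,0,0)$ do not depend on the other members. Moreover, $l$ and $r$ are multiples of $v$, and $\|r\|^2+\|o\|^2\le\kappa^2/h$.*

*Proof.* **Part 1.** The claim for $S$ follows from (7) and firm nonexpansiveness. For $M$, convexity of the squared norm and nonexpansiveness of $J_j$ give
$$\|M(\zeta)-M(\zeta')\|^2\le\sum_j\frac{\mu_j}2\Big(\|(l_j-l_j')+(r_j-r_j')\|^2+\|(l_j-l_j')-(r_j-r_j')\|^2\Big)=\|\zeta-\zeta'\|^2.$$

**Parts 2 and 3.** For $j<k$,
$$\|w_k\|^2-\|w_j\|^2=\|w_k-w_j\|^2+2\langle w_j,p_j-p_k\rangle.$$
Since $2p_k\in K_j$, (5) places the last term in $[\lambda_j,3\lambda_j]$. Taking $k=j+1$ gives $\lambda_j\le\|w_{j+1}\|^2-\|w_j\|^2$. Therefore
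$$\sum_{j\le2m}\lambda_j\le\|w_{2m+1}\|^2\le\|v\|^2,\qquad\|w_k-w_j\|^2\ge\sum_{i=j}^{k-1}\lambda_i-3\lambda_j.$$
The first inequality and (6) prove part 3. The second gives
$$\|o\|^2=2\sum_{j<k}\mu_j\mu_k\|w_k-w_j\|^2\ge2\sum_iF_i(1-F_i)\lambda_i-3e(v).$$
Combining this with (4),
$$e(v)\le\frac\theta h\|v\|^2+2\theta\big(\|o\|^2+3e(v)\big).$$
Part 2 follows because $6\theta\le\frac12$.

**Part 4.** For any $u\in H$, write $u=w'+p'$ with $p'=P_{K_j}u$. By (5), applied to both $u$ and $v$,
$$\|J_j(u)-v\|^2-\|u-J_j(v)\|^2=4\langle w_j,p'+p_j\rangle-4\langle w',p'+p_j\rangle\le8\lambda_j.$$
Let $l_j,r_j$ now be the vectors associated with $\zeta$. Convexity gives
$$\|M(\zeta)-v\|^2\le\sum_j\mu_j\Big(\tfrac12\|l_j+r_j-v\|^2+\tfrac12\|l_j-r_j-J_j(v)\|^2+4\lambda_j\Big).$$
By the parallelogram law, the first two terms in parentheses sum to $\|l_j-w_j\|^2+\|r_j-p_j\|^2$. Now apply (7).

**Part 5.** Let $v=ba$ with $b\ge0$, where $a$ or $-a$ lies in $\mathcal A$. The set $K_j$ contains the ball of radius $\delta_j$ and lies in the slab $|\langle\cdot,a\rangle|\le\delta_j$. Hence $p_j=\min(b,\delta_j)a$. This determines $S(v)$ and $M(v,0,0)=\bar w$. It also gives $\|r\|\le\delta_1$ and $\|o\|\le\delta_1$, and $2\delta_1^2\le\kappa^2/h$. ∎

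### B.3 Encoder and Decoder

Take the complete binary search tree with internal nodes $1,\dots,N$. Number its leaves $1,\dots,N+1$ from left to right. The path to leaf $t$ turns left at nodes $\tau\ge t$ and right at nodes $\tau<t$.

Let $\mathcal A_1\subseteq\dots\subseteq\mathcal A_N$ be finite sets of unit vectors. Node $\tau$ uses the split and merge defined by $\mathcal A_\tau$. Put
$$\mathbb F=\bigoplus_{\tau=1}^{N+1}\mathbb F_\tau,\qquad\mathbb F_\tau=\mathcal O\oplus H\ \ (\tau\le N),\qquad\mathbb F_{N+1}=H.$$
Block $\tau$ holds what is stored at node $\tau$ and at leaf $\tau$. We write $\phi[\tau]$ for the $\tau$th block of $\phi$.

The *encoder* $\mathsf E$ feeds $v$ to the root. Each node splits its input as $(l,r,o)$, stores $o$, and passes $l$ and $r$ to its left and right children. Each leaf stores its input.

The *decoder* $\mathsf D$ runs upward. Each leaf returns its stored vector. Each node returns the merge of its children's values and its stored vector. The result is the value returned by the root.

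We measure sparsity using a finite set $\mathcal G_\tau\subset\mathbb F_\tau$, for $\tau\le N$. For each $a\in\mathcal A_\tau$, it contains the vector $(0,a)$ and the $2m$ vectors
$$\big(((\mathbf 1_{k=j}-\mu_j)a)_{k\le2m},\ 0\big),\qquad j=1,\dots,2m.$$
All have norm at most 1. Let $V_t=\mathrm{span}(\mathcal G_1\cup\dots\cup\mathcal G_t)$, with $V_0=\{0\}$. For $\phi\in V_N$, let $\|\phi\|_1$ be the least $\ell_1$ norm of coefficients representing $\phi$ in these generators. This norm is additive over blocks.

**Lemma 3.** *The maps $\mathsf E$ and $\mathsf D$ are 1-Lipschitz and vanish at zero. For all $v\in B$ and $\xi\in\mathbb F$,*
$$\|\mathsf Ev\|^2\ge(1-6\theta)\|v\|^2,\qquad\|\mathsf D\xi-v\|^2\le\|\xi-\mathsf Ev\|^2+12\theta.$$
*The first $N$ blocks of $\mathsf Ev$ form a vector in $V_N$ with $\|\cdot\|_1\le\Lambda$.*

*Proof.* The Lipschitz claims follow from Lemma 2(1), one level at a time. Let $v_\tau$ be the input of node $\tau$ when encoding $v$, and let $o_\tau$ be what it stores. On each of the $h$ levels, the numbers $\|v_\tau\|^2$ sum to at most $\|v\|^2$. Also $\sum_\tau\|o_\tau\|^2\le\|v\|^2$. By Lemma 2(2),
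$$\|v\|^2-\|\mathsf Ev\|^2=\sum_\tau e(v_\tau)\le6\theta\|v\|^2.$$
Applying Lemma 2(4) inductively from the leaves gives
$$\|\mathsf D\xi-v\|^2\le\|\xi-\mathsf Ev\|^2+2\sum_\tau e(v_\tau).$$

For sparsity, let $c_\tau=\sum_j\|w_j\|_{\mathcal A_\tau}$, computed at node $\tau$. Lemma 2(3) gives $\sum_\tau c_\tau\le h/\delta_{2m}$. Since $w_k-\bar w=\sum_j(\mathbf 1_{k=j}-\mu_j)w_j$, the vector $o_\tau$ costs at most $c_\tau$.

Leaf $s\le N$ is reached from node $s$ by one left turn followed by right turns. It therefore stores the vector $\bar w$ of node $s$, minus the vectors $\bar w$ of the nodes where it turned right. Those nodes have indices below $s$, so all these vectors are combinations of $\mathcal A_s$. Each node contributes to at most two leaves: its own, and the rightmost leaf of its subtree. The total cost is thus at most $3\sum_\tau c_\tau\le\Lambda$. ∎

The maps $\mathsf E$ and $\mathsf D$ depend on sets that the opponent has not yet chosen. The next lemma allows it to evaluate them anyway.

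**Lemma 4.** *Suppose $\mathcal A_1,\dots,\mathcal A_{t-1}$ are fixed. Each of the following values can be made independent of all remaining choices by placing at most $h$ unit vectors in $\mathcal A_t$:*

1. *$\mathsf D\xi$, for a given $\xi$ supported on blocks below $t$;*
2. *$\mathsf Ev$, for a given $v\in H$. In this case, the blocks of $\mathsf Ev$ above $t$ have total norm at most $\kappa$.*

*Proof.* Consider the path to leaf $t$. Subtrees to its left contain only nodes below $t$, whose maps are known. Subtrees to its right contain only nodes and leaves above $t$.

For part 1, the subtrees on the right return zero. Move up the path. At a node $\tau<t$, the merge is known. At a node $\tau\ge t$, its argument has the form $(l,0,0)$. If $l\ne0$, place $l/\|l\|$ in $\mathcal A_t\subseteq\mathcal A_\tau$. Lemma 2(5) then determines the returned value.

For part 2, move down the path. At each node $\tau\ge t$ with nonzero input, place the normalized input in $\mathcal A_t$. Lemma 2(5) determines the split. It also determines everything in the right subtree of $\tau$, because all inputs there are multiples of the same vector.

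Node $\tau$ and its right subtree together store squared norm at most $\kappa^2/h$. There are at most $h$ such nodes, and they and their right subtrees cover all blocks above $t$. ∎

### B.4 Removing Future Blocks

Deleting the blocks above $t$ would apply a different map in each round, which could violate the Lipschitz condition between rounds. We use one fixed map instead. For $\phi\in\mathbb F$, let $n_\tau^2=\sum_{s\ge\tau}\|\phi[s]\|^2$, and define
$$(\mathsf C\phi)[\tau]=\chi(n_\tau)\,\phi[\tau],\qquad\chi(n)=\begin{cases}0,&n\le\kappa,\\1-(\kappa/n)^\theta,&n>\kappa.\end{cases}$$

**Lemma 5.** *The map $\mathsf C$ is $(1+2\theta)$-Lipschitz. If $\|\phi\|\le1$, then $\|\phi-\mathsf C\phi\|\le\theta$. If $n_{t+1}\le\kappa$, then $\mathsf C\phi$ vanishes on all blocks above $t$.*

*Proof.* The last claim is immediate. For the second, put $n_{N+2}=0$ and omit zero blocks. Then
$$\|\phi-\mathsf C\phi\|^2\le\sum_\tau(n_\tau^2-n_{\tau+1}^2)\Big(\frac{\kappa^2}{n_\tau^2}\Big)^\theta\le\int_0^1\Big(\frac{\kappa^2}u\Big)^\theta du=\frac{\theta^2}{4(1-\theta)}\le\theta^2.$$

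For the first claim, $\mathsf C$ is locally Lipschitz, so it suffices to bound its derivative almost everywhere along a segment with velocity $\dot\phi$. The terms $\chi(n_\tau)\dot\phi[\tau]$ have total norm at most $\|\dot\phi\|$. Since $|\chi'(n)|\le\theta/n$, the remaining terms have total squared norm at most
$$\theta^2\sum_\tau\|\phi[\tau]\|^2\Big(\frac{\sum_{s\ge\tau}\|\phi[s]\|\,\|\dot\phi[s]\|}{n_\tau^2}\Big)^2\le4\theta^2\|\dot\phi\|^2.$$
This is (1) applied to the nonzero blocks in reverse order, with weights $\|\phi[s]\|^2$ and numbers $\|\dot\phi[s]\|/\|\phi[s]\|$. ∎

### B.5 Proof of Theorem 3

Define $\sigma(\phi)=2\gamma(\|\phi\|_1+\|\phi\|_1^2)$. Then $\sigma(\phi)\le\theta^2$ whenever $\|\phi\|_1\le\Lambda$.

After round $t$, the opponent holds the sets $\mathcal A_1,\dots,\mathcal A_t$ and a linear map $\Pi:V_t\to\mathbb R^d$. For each $s\le t$, it also holds points $\xi_s\in V_{s-1}$, $\phi_s\in V_s$ and $z_s\in B_d$. It maintains the following for all $s,s'\le t$ and $\phi,\phi'\in V_t$:
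$$|\langle\Pi\phi,\Pi\phi'\rangle-\langle\phi,\phi'\rangle|\le\gamma\|\phi\|_1\|\phi'\|_1,\tag{8}$$
$$\|\xi_s-\xi_{s'}\|\le\|x_s-x_{s'}\|,\qquad\|\xi_s-\phi\|^2\le\|x_s-\Pi\phi\|^2+\sigma(\phi),\tag{9}$$
$$\|z_s-z_{s'}\|\le\|\phi_s-\phi_{s'}\|,\qquad\|z_s-\Pi\phi\|^2\le\|\phi_s-\phi\|^2+\sigma(\phi).\tag{10}$$
These hold trivially for $t=0$. Note that (8) implies
$$\big|\|\Pi\phi-\Pi\phi'\|^2-\|\phi-\phi'\|^2\big|\le\gamma(\|\phi\|_1+\|\phi'\|_1)^2\le\sigma(\phi)+\sigma(\phi').\tag{11}$$
On receiving $x_t$, the opponent takes four steps.

**Step 1: lift the query.** Apply Lemma 1 at $p=x_t$, with target space $V_{t-1}$. Use the pairs $(x_s,\xi_s)$ for $s<t$ with slack zero, and the pairs $(\Pi\phi,\phi)$ for $\phi\in V_{t-1}$ with slack $\sigma(\phi)$. The hypothesis holds by (9) and (11). We obtain $\xi_t\in V_{t-1}$ satisfying (9) for all $\phi\in V_{t-1}$. Taking $\phi=0$ gives $\|\xi_t\|\le\|x_t\|$.

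**Step 2: evaluate the map.** Start from $\mathcal A_t=\mathcal A_{t-1}$. Use Lemma 4(1) to fix $u_t=\mathsf D\xi_t$, which satisfies $\|u_t\|\le\|x_t\|\le1$. Use Lemma 4(2) to fix $\mathsf ET(u_t)$. This completes $\mathcal A_t$. Put
$$\phi_t=\mathsf C\,\mathsf E\,T(u_t).$$
The map $\mathsf C$ multiplies each block by a number in $[0,1]$. Lemmas 3–5 therefore give $\phi_t\in V_t$, $\|\phi_t\|\le1$ and $\|\phi_t\|_1\le\Lambda$.

**Step 3: extend the projection.** Define $\Pi$ on $\mathrm{span}\,\mathcal G_t$ so that, for every $g\in\mathcal G_t$,

- $|\langle\Pi g,\Pi g'\rangle-\langle g,g'\rangle|\le\gamma$ for all $g'\in\mathcal G_1\cup\dots\cup\mathcal G_t$;
- $|\langle\Pi g,q\rangle|\le\gamma$ for all $q\in\{x_1,\dots,x_t,z_1,\dots,z_{t-1}\}$.

Earlier generators are orthogonal to $g$, and their images are fixed vectors of norm at most 2. Hence every condition has one of the forms in (2). Since $|\mathcal A_t|\le2hN$, the logarithm of the number of conditions is $O(h+m)$. By a union bound, a new Gaussian matrix satisfies all of them with positive probability once $d$ is a large enough multiple of $(h+m)/\gamma^2$. This holds for a suitable universal $C$. Fix such a matrix. Then (8) holds on $V_t$ by bilinearity.

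We check that the inequalities already established in (9) and (10) extend from $V_{t-1}$ to $V_t$. Write $\phi=\phi'+\phi''$, with $\phi'\in V_{t-1}$ and $\phi''\in\mathrm{span}\,\mathcal G_t$. Let $a=\|\phi'\|_1$ and $b=\|\phi''\|_1$. For every $q$ in the list above,
$$\big|\|q-\Pi\phi\|^2-\|q-\Pi\phi'\|^2-\|\phi''\|^2\big|\le\gamma(2b+2ab+b^2)\le\sigma(\phi)-\sigma(\phi').$$
For every $\xi\in V_{t-1}$, orthogonality gives
$$\|\xi-\phi\|^2=\|\xi-\phi'\|^2+\|\phi''\|^2.$$
Taking $(q,\xi)=(x_s,\xi_s)$ for $s\le t$ extends (9). Taking $(q,\xi)=(z_s,\phi_s)$ for $s<t$ extends (10). The slack function is unchanged, so errors do not accumulate across rounds.

**Step 4: answer.** Apply Lemma 1 at $p=\phi_t$, with target space $\mathbb R^d$. Use the pairs $(\phi_s,z_s)$ for $s<t$ with slack zero, and the pairs $(\phi,\Pi\phi)$ for $\phi\in V_t$ with slack $\sigma(\phi)$. By (10) and (11), we obtain $z_t$ satisfying (10). Taking $\phi=0$ gives $\|z_t\|\le1$. The opponent answers
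$$y_t=\frac{z_t}{1+2\theta}.$$

**The Lipschitz condition.** By Lemma 4, the values fixed in all rounds are values of a single pair of maps $\mathsf E,\mathsf D$, namely those defined by the final sets $\mathcal A_1,\dots,\mathcal A_N$. Therefore
$$\|z_s-z_t\|\le\|\phi_s-\phi_t\|\le(1+2\theta)\rho\,\|\xi_s-\xi_t\|\le(1+2\theta)\rho\,\|x_s-x_t\|.$$
This proves the first claim.

**The residual.** Taking $s=t$ and $\phi=\phi_t$ in (9) and (10) gives
$$\|\xi_t-\phi_t\|\le\|x_t-\Pi\phi_t\|+\theta,\qquad\|z_t-\Pi\phi_t\|\le\theta.$$
We also have $\|\phi_t-\mathsf ET(u_t)\|\le\theta$ and $\|y_t-z_t\|\le2\theta$. Hence
$$\|\xi_t-\mathsf ET(u_t)\|\le\|x_t-y_t\|+5\theta.$$
Lemma 3, with $\xi=\xi_t$ and $v=T(u_t)$, now gives the stated bound on $\|u_t-T(u_t)\|^2$.

Finally, consider the vectors
$$T(u_t),\quad\mathsf ET(u_t),\quad\phi_t,\quad\Pi\phi_t,\quad z_t,\quad y_t.$$
By Lemma 3, (8) and the bounds just used, consecutive norms differ by at most $6\theta$, $\theta$, $\theta$, $\theta$ and $2\theta$. These sum to $11\theta$. ∎

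## C Complete Proofs of Section 6

### C.1 Proof of Theorem 4

For the upper bound, run (3) with $y_0=0$ and exact responses. If no dimension-free horizon suffices, the limit argument of Appendix A.1 produces a closed convex set $K$ with $0\in K\subseteq B$, and a $\rho$-Lipschitz $T_0:K\to K$ with $r(x,T_0(x))\ge\epsilon$ on $K$. For $y\in K$, projection onto $K$ increases neither $\|x\|$ nor $\|x-y\|$. Admissibility gives $r(x,T_0(P_Kx))\ge\epsilon$ on $B$, contradicting $\epsilon>\psi_r(\rho)$.

For the lower bound, choose $T$ and $\eta>0$ with $r(u,T(u))\ge\epsilon+2\eta$ on $B$. Theorem 3 gives
$$\|u_t\|\le\|x_t\|,\qquad\big|\|T(u_t)\|-\|y_t\|\big|\le11\theta,\qquad\|u_t-T(u_t)\|\le\|x_t-y_t\|+5\theta+\sqrt{12\theta}.$$
By uniform continuity and monotonicity of $R$, a sufficiently small fixed $\theta$ ensures $r(x_t,y_t)\ge\epsilon+\eta$ in every round. We conclude as in Appendix A.2. ∎

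### C.2 Proof of Proposition 1

We use the random rotation argument familiar from oracle lower bounds (Woodworth and Srebro, 2016). Choose a $\rho$-Lipschitz $T:B\to B$ and $\eta>0$ such that the residual of $T$ exceeds $\epsilon+2\eta\sqrt{n+1}$ everywhere. By compactness, there are finite-dimensional subspaces $\{0\}=W_0\subseteq\dots\subseteq W_n$ such that every point of $T(B\cap W_{j-1})$ is within $\eta$ of $W_j$.

Define $G:H\to W_n$ as follows. It discards the component orthogonal to $W_n$. It shrinks each component in $W_j\ominus W_{j-1}$ toward zero by distance $\eta$, stopping at zero. The map $G$ is 1-Lipschitz and $G(0)=0$. If $\mathrm{dist}(v,W_j)\le\eta$, then
$$Gv=GP_{W_j}v\in W_j,\qquad\|v-Gv\|\le\eta\sqrt{n+1}.\tag{12}$$
Let $U:W_n\to\mathbb R^d$ be a uniformly random linear isometry, and put $T_U=U\circ G\circ T\circ G\circ U^*$. This is a $\rho$-Lipschitz self-map of $B_d$.

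Fix the learner's coins and count its output as a query. Consider an auxiliary run that answers the $j$th query with $UGTGP_{W_{j-1}}U^*x_j$. By (12) and induction, $x_j$ in this run depends only on the restriction of $U$ to $W_{j-1}$. Conditional on that restriction, rotational invariance gives
$$\mathbb E\,\mathrm{dist}(U^*x_j,W_{j-1})^2\le\frac{\dim W_n}{d-\dim W_n}.$$
For large $d$, Markov's inequality and a union bound show that all these distances are at most $\eta$ with probability at least $99/100$.

On that event, (12) shows that the auxiliary run coincides with the run on $T_U$. Writing $u=GU^*x_j$, we obtain for every $j$
$$\|x_j-T_U(x_j)\|\ge\|U^*x_j-GT(u)\|\ge\|u-T(u)\|-2\eta\sqrt{n+1}>\epsilon.\qquad∎$$
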